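# Robust nonparametric regression, modality and inflections

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimal modality of the robust taut string is extended from the fitted function to its derivative. For arbitrary data and $\lambda,\mu\ge0$ we construct a piecewise linear fit whose cumulative residual signs are bounded by $\lambda+2\mu$, where a zero residual may take any sign in $[-1,1]$. Its interior extremes are no more numerous and no more pronounced than those of any function whose sign sums from either end are bounded by $\lambda$. Its derivative oscillates no more than that of any function whose cumulative signs are bounded by $\mu$. For integer parameters the radius $\lambda+2\mu$ is best possible, and a fit with these two properties can be computed in polynomial time. No radius gives the corresponding statement for second derivatives.

## 1 Non-parametric regression and shape

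Let $y_1,\dots,y_n$, $n\ge3$, be observed at points $t_1<\dots<t_n$, for instance under the model
$$y_i=f(t_i)+\varepsilon_i. \tag{1}$$
Following Davies (1995) and Davies and Kovac (2001), we fix a set of functions whose residuals are acceptable as noise and look for a simple member. If the set is a tube around the integrated data, the taut string gives a member with the fewest local extremes. See also Mammen and van de Geer (1997) and Bauer et al. (2017).

Kovac (2003) introduced a robust version, which minimizes
$$\sum_{i=1}^n|y_i-f(t_i)|+\lambda\sum_{i=2}^n|f(t_i)-f(t_{i-1})|. \tag{2}$$
His Theorem 1 states that one solution keeps the cumulative sums of the residual signs in $[-\lambda,\lambda]$ and has minimal modality under this constraint. The strongest result of this type known to us is Theorem 3.2 of Dümbgen and Kovac (2009). For a class of differentiable convex losses and tubes of varying width, it shows that every function in the tube reaches every local extreme of the fit. Ghoshal and Chatterjee (2026) describe the solutions of (2) pointwise.

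These results concern the values of the fit. They do not control its slopes, and a step function acquires inflections at its steps. Piecewise linear fits are obtained by penalizing the variation of the derivative (Koenker, Ng and Portnoy, 1994; Mammen and van de Geer, 1997). Davies, Kovac and Meise (2009) analyse functions with the fewest inflections in a confidence region, and they suggest minimizing this variation to find the intervals of convexity. Dümbgen (2007) uses residual signs when convexity is assumed. We know of no earlier analogue of the taut string theorem for the derivative.

Theorem 1 below is such an analogue. It controls the extremes of the fit and of its derivative at the same time, and for $\mu=0$ it gives the modality property of the robust taut string with the same radius. We then show that its radius is sharp, and discuss outlier patches, the model (1) and computation.

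## 2 Robust smoothing under control of modality and slopes

### 2.1 Signs and local extremes

A vector $x\in\mathbb R^n$ is identified with the polygon through the points $(t_i,x_i)$. Its slopes are
$$Dx_k=\frac{x_{k+1}-x_k}{t_{k+1}-t_k},\qquad 1\le k<n.$$
An index $i$ is a *convex knot* if $Dx_{i-1}<Dx_i$ and a *concave knot* if $Dx_{i-1}>Dx_i$. We write $[i,j]$ for an interval of indices.

A *local maximum* of a non-constant vector is a maximal interval of constancy whose one or two neighbours carry smaller values. It is *interior* if it has two neighbours. Local minima are defined in the same way, and constant vectors have no local extremes. The modality $\operatorname{mod}(x)$ is the number of interior local extremes. It equals the number of sign changes of $Dx$, and $\operatorname{mod}(Dx)$ is the number of inflections of $x$. A vector $z$ *reaches* a local maximum (minimum) $J$ of $x$ if $z_p\ge x_p$ ($z_p\le x_p$) for some $p\in J$.

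A *sign vector* of $g$ is any $\sigma\in[-1,1]^n$ with $\sigma_i=\operatorname{sign}(y_i-g_i)$ whenever $y_i\ne g_i$. This is the usual subgradient convention for (2). Put $\sigma(I)=\sum_{i\in I}\sigma_i$ and
$$N(y;\lambda)=\{g:\ g\text{ has a sign vector with }|\sigma([1,k])|\le\lambda\text{ for all }k\}.$$
Such a sign vector satisfies $|\sigma(I)|\le2\lambda$ for every interval $I$. The subset $N^*(y;\lambda)$ consists of those $g$ for which it can be chosen so that also $|\sigma([k,n])|\le\lambda$ for all $k$. This is automatic if $\sigma([1,n])=0$.

Some condition at the right edge is needed for statements about modality, although it is not written out in Kovac (2003). For $y=(0,0,1,1,1,0,0)$, every member of $N^*(y;1)$ is at most 0 somewhere in each block of zeros and at least 1 somewhere in between. The larger set $N(y;1)$ contains the monotone vector $(0,0,\frac12,1,1,1,1)$.

We use two elementary facts. A *zigzag* of $z$ is a sequence $p_0<\dots<p_m$, $m\ge1$, along which $z$ goes strictly up and down in turn.

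**Lemma 1** *Given a zigzag of $z$, there are local extremes $J_0<\dots<J_m$ of $z$ such that $J_\nu$ is a maximum of value at least $z_{p_\nu}$ if $p_\nu$ is a high point, and a minimum of value at most $z_{p_\nu}$ otherwise. The extremes $J_1,\dots,J_{m-1}$ lie strictly between $p_0$ and $p_m$.*

*Proof.* Move each inner point in turn to a position where $z$ is largest, respectively smallest, between its two neighbours in the zigzag. Then do the same with $p_0$ and $p_m$, using the end of the index range for the missing neighbour. Each move preserves the zigzag and ends in a local extreme. ∎

**Lemma 2** *If $\sigma$ and $\tau$ are sign vectors of $x$ and $g$, and $\sigma(I)>\tau(I)$, then $x_p\le g_p$ for some $p\in I$.*

*Proof.* Take $p\in I$ with $\sigma_p>\tau_p$. Then $\sigma_p>-1$ and $\tau_p<1$, so $x_p\le y_p\le g_p$. ∎

This is the standard comparison argument for taut strings.

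### 2.2 A second-order robust taut string

**Theorem 1** *Let $y$ be arbitrary data, let $\lambda,\mu\ge0$, and put $\Lambda=\lambda+2\mu$. There are a vector $\tilde f$ and a sign vector of $\tilde f$ with cumulative sums $S_1,\dots,S_n$ such that:*

1. *$|S_k|\le\Lambda$ for all $k$, and $S_n=0$.*
2. *If $[i,j]$ is an interior local maximum of $\tilde f$, then $S_{i-1}\le-\lambda$ and $S_j\ge\lambda$. If it is an interior local minimum, then $S_{i-1}\ge\lambda$ and $S_j\le-\lambda$.*
3. *Every local maximum of $D\tilde f$ contains an index $k$ with $S_k=-\Lambda$, and every local minimum contains one with $S_k=\Lambda$.*
4. *Every $g\in N^*(y;\lambda)$ reaches every interior local extreme of $\tilde f$, and $\operatorname{mod}(\tilde f)\le\operatorname{mod}(g)$.*
5. *For every $g\in N(y;\mu)$, the vector $Dg$ reaches every local extreme of $D\tilde f$.*

The proof uses two familiar dual variables. The first, $w$, belongs to the penalty in (2). The second, $u$, belongs to a penalty on the variation of the derivative, for which the cumulative residuals are proportional to the slopes of $u$. They therefore pass through zero at each knot. This fact is known from convex estimation (Groeneboom, Jongbloed and Wellner, 2001) and is used in the Marshall inequality of Dümbgen, Rufibach and Wellner (2007).

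We replace the proportionality by a nonlinear relation. It forces the sums to the edge of the tube between any two knots of opposite type. The resulting equations are solved by a fixed point argument.

*Proof.* We treat maxima. The arguments for minima are obtained by reversing all signs.

*Step 1: a fixed point.* Let $0<\eta<1$ and put $\delta=\sqrt\eta$, $\lambda'=\lambda+\delta$ and $\Lambda'=\Lambda+2\delta$. Constants in $O(\cdot)$ may depend on the data, $\lambda$ and $\mu$, but not on $\eta$. Let $c$ be the projection of $\mathbb R$ onto $[-1,1]$.

For $u_2,\dots,u_{n-1},w_1,\dots,w_{n-1}\in[-1,1]$, set $u_1=u_n=0$ and $T_0=T_n=0$. For $1\le k<n$ define
$$\varphi_k=\operatorname{sign}(u_{k+1}-u_k)\Big|\frac{u_{k+1}-u_k}{2}\Big|^{\eta},\qquad T_k=\Lambda'\varphi_k-\lambda'(1-|\varphi_k|)w_k .$$
For $1\le i\le n$ define
$$s_i=T_i-T_{i-1},\qquad \sigma_i=c(s_i),\qquad x_i=y_i-(s_i-\sigma_i)/\eta . \tag{3}$$
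Then $\sigma$ is a sign vector of $x$. The map
$$u_i\mapsto c(u_i+Dx_i-Dx_{i-1}),\qquad w_k\mapsto c(w_k+Dx_k)$$
sends the cube $[-1,1]^{2n-3}$ continuously into itself, so it has a fixed point by Brouwer's theorem. We choose one for each $\eta$. At a fixed point,

- $u_i=1$ at every convex knot of $x$;
- $u_i=-1$ at every concave knot of $x$;
- $w_k=\operatorname{sign}(Dx_k)$ whenever $Dx_k\neq0$.

*Step 2: the sums $T_k$.* We have $|T_k|\le\Lambda'$. Since $\Lambda'>\lambda'$,
$$T_k+\lambda'w_k=\Lambda'\varphi_k+\lambda'|\varphi_k|w_k\quad\text{has the sign of }\varphi_k. \tag{4}$$

Let $[i,j]$ be an interior local maximum of $x$. Then $i$ and $j$ are concave knots and $Dx_{i-1}>0>Dx_j$. Hence $\varphi_{i-1}\le0\le\varphi_j$, $w_{i-1}=1$ and $w_j=-1$. By (4),
$$T_{i-1}\le-\lambda',\qquad T_j\ge\lambda'. \tag{5}$$

Next let $[i,j-1]$ be a local maximum of $Dx$, so that $x$ is linear on $[i,j]$. Either $i=1$, or $u_i=1$ and $\varphi_{i-1}\ge0$. Either $j=n$, or $u_j=-1$ and $\varphi_j\ge0$. Since $[i,j]\ne[1,n]$, we have $u_j-u_i\le-1$. Some $k\in[i,j-1]$ therefore has $u_{k+1}-u_k\le-1/n$, and so $\varphi_k\le-(2n)^{-\eta}=-1+O(\eta)$. Together with (4) and $T_0=T_n=0$, this gives
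$$T_{i-1}\ge-\lambda',\qquad T_k=-\Lambda'+O(\eta),\qquad T_j\ge-\lambda'. \tag{6}$$

*Step 3: $x$ stays bounded as $\eta\to0$.* Suppose that the largest slope of $x$ is positive, and let $[i,j]$ be a maximal linear piece with this slope. For small $\eta$ there is $k\in[i,j-1]$ with $T_k<\min(T_{i-1},T_j)$. If $x$ is not a straight line, this follows from (6) and $\Lambda'-\lambda'\ge\delta$. If $x$ is a straight line, then all $w_k$ equal 1 and some $\varphi_k\le0$, so $T_k\le-\lambda'<0$.

Consequently $s_p<0<s_q$ for some $i\le p\le k<q\le j$. By (3), $x_p\ge y_p$ and $x_q\le y_q$, so the slope is at most $\max Dy$. The same argument for negative slopes gives $\max|Dx|\le\max|Dy|$. Since $\sum s_i=0$, we also have $x\ge y$ at some index and $x\le y$ at some index. Thus $x$ is bounded.

It follows that $s-\sigma=\eta(y-x)=O(\eta)$, and hence
$$\sigma([1,k])=T_k+O(\eta). \tag{7}$$
As $\eta=o(\delta)$, we obtain strict inequalities for small $\eta$. By (5), every interior local maximum $[i,j]$ of $x$ satisfies
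$$\sigma([1,i-1])<-\lambda,\qquad\sigma([i,j])>2\lambda,\qquad\sigma([j+1,n])<-\lambda. \tag{8}$$
By (6), every local maximum $[i,j-1]$ of $Dx$ contains an index $k$ with
$$\sigma([i,k])<-2\mu,\qquad\sigma([k+1,j])>2\mu,\qquad\sigma([1,k])<-\Lambda. \tag{9}$$

*Step 4: for small $\eta$, $x$ satisfies statements 4 and 5.* Let $g\in N(y;\mu)$. By (9) and Lemma 2 there are $p\in[i,k]$ and $q\in[k+1,j]$ with $g_p\le x_p$ and $g_q\ge x_q$. Since $x$ is linear on $[i,j]$, one of $Dg_p,\dots,Dg_{q-1}$ is at least the slope of $x$ there. This is statement 5.

Let $g\in N^*(y;\lambda)$ and suppose $m=\operatorname{mod}(x)\ge1$. By (8) and Lemma 2, $g$ reaches the interior extremes of $x$ at indices $p_1<\dots<p_m$. Suppose the first of these extremes is a maximum $[i,j]$. The first inequality in (8) gives $p_0<i$ with $g_{p_0}\le x_{p_0}$. Now $x$ is non-decreasing on $[1,i]$ and $x_{i-1}<x_i$, so $g_{p_0}<x_i\le g_{p_1}$. The third inequality in (8), applied to the last extreme, gives $p_{m+1}$ in the same way. The indices $p_0,\dots,p_{m+1}$ form a zigzag of $g$, and Lemma 1 gives $\operatorname{mod}(g)\ge m$.

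*Step 5: the limit.* Let $\eta\to0$ along a sequence on which $x$ and $\sigma$ converge, and let $\tilde f$ be the limit of $x$. The limit of $\sigma$ is a sign vector of $\tilde f$, and $T_k\to S_k$ by (7). This gives statement 1.

Every strict inequality between neighbouring values or neighbouring slopes of $\tilde f$ eventually holds for $x$. The derivation of (5) used only such inequalities, so statement 2 follows. For the same reason $\operatorname{mod}(\tilde f)\le\operatorname{mod}(x)$ eventually.

Finally, every local maximum $J$ of $\tilde f$ eventually contains a local maximum of $x$, found by maximizing $x$ over $J$. It is interior if $J$ is. The same holds for $D\tilde f$ and $Dx$. Since there are only finitely many indices, (6) and Step 4 pass to the limit and give statements 3, 4 and 5. ∎

We call any limit obtained in Step 5 a *second-order robust taut string approximation*. Statement 5 controls several measures of complexity at once.

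**Corollary 1** *For every $g\in N(y;\mu)$:*

1. *$\operatorname{mod}(\tilde f-\ell)\le\operatorname{mod}(g-\ell)$ for every straight line $\ell$.*
2. *$\tilde f$ has no more inflections than $g$, and it is convex or concave if $g$ is.*
3. *The total variation of $D\tilde f$ is at most that of $Dg$.*
4. *Unless $\tilde f$ is a straight line, all its slopes lie between $\min Dg$ and $\max Dg$.*

*Proof.* We may assume that $\tilde f$ is not a straight line. The indices at which $Dg$ reaches the successive extremes of $D\tilde f$ form a zigzag with values at least as extreme. With Lemma 1 this proves 2, 3 and 4.

Let $a$ be the slope of $\ell$, and suppose that $D\tilde f-a$ has $m\ge1$ sign changes. By Lemma 1, $D\tilde f$ has $m+1$ local extremes which are alternately maxima above $a$ and minima below $a$. Since $Dg$ reaches them, $Dg-a$ has at least $m$ sign changes. ∎

For example, $\lambda=0$ gives a function in $N(y;2\mu)$ whose modality is at most that of every member of $N(y;\mu)$, whichever linear trend is subtracted from both. If $\mu$ is small compared with $\lambda$, the radius is close to that of the robust taut string.

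Theorem 1 and Corollary 1 also hold for any convex loss $\rho:\mathbb R\to\mathbb R$ with unique minimum at 0, if sign vectors are replaced by vectors with $\sigma_i\in\partial\rho(y_i-g_i)$. This covers quantiles, Huber's loss and least squares. In (3), let $r_i=y_i-x_i$ minimize $\rho(r)+\eta r^2/2-s_ir$, and put $\sigma_i=s_i-\eta r_i\in\partial\rho(r_i)$. Then $r_i$ is a continuous non-decreasing function of $s_i$ which vanishes at 0. Lemma 2 holds because $\partial\rho$ is monotone, and Step 5 holds because its graph is closed. The proof uses no other property of signs.

Unlike the theorem of Dümbgen and Kovac (2009), Theorem 1 is restricted to tubes of constant width. Its statement 4 also leaves out the heights of the two boundary extremes.

### 2.3 Sharpness

The radius $\lambda+2\mu$ is necessary even for weak consequences of statements 4 and 5.

**Theorem 2** *Let $\lambda,\mu\ge0$ be integers with $\Lambda=\lambda+2\mu\ge1$. There are equally spaced data with $n=6\Lambda$ such that, for $R<\Lambda$, no $x\in N(y;R)$ has both of the following properties:*

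1. *Every interior local minimum of $x$ has value at least $\min g$, for every $g\in N^*(y;\lambda)$.*
2. *$\operatorname{mod}(x-\ell)\le\operatorname{mod}(g-\ell)$ for every $g\in N(y;\mu)$ and every straight line $\ell$.*

*Proof.* Let $t$ run through $\pm\frac12,\pm\frac32,\dots,\pm(3\Lambda-\frac12)$, and put
$$y(t)=\begin{cases}|t|-\frac12,&\lambda<|t|<\Lambda,\\ |t|,&\text{otherwise.}\end{cases}$$

Obtain $g_1$ from $y$ by raising the $2\mu$ values with $-\Lambda<t<-\lambda$ by $\frac12$, and lowering the first $\mu$ and the last $\mu$ values by $\frac12$. Its non-zero residuals consist of $\mu$ positive, $2\mu$ negative and $\mu$ positive ones, in this order. Thus $g_1\in N(y;\mu)$. The function $g_1(t)+t$ is non-decreasing. The mirror image $g_2(t)=g_1(-t)$ also lies in $N(y;\mu)$.

Obtain $g_3$ from $y$ by raising the $2\lambda$ values with $|t|<\lambda$ to $\lambda$, and lowering the first $\lambda$ and the last $\lambda$ values by $\frac12$. Then $g_3\in N^*(y;\lambda)$ and $g_3\ge\lambda$.

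Suppose that $x\in N(y;R)$ has both properties. Each of the flanks $t<-\Lambda$ and $t>\Lambda$ has $2\Lambda>2R$ points. Each therefore contains a point with $x\ge y$ and a point with $x\le y$.

Comparison with $g_1$ shows that $x(t)+t$ is monotone. It is at most 0 somewhere on the left flank and positive somewhere on the right flank, so it is non-decreasing. It is also at least 0 somewhere on the left flank. Hence $x(t)\ge-t$ for $t>-\Lambda$. Comparison with $g_2$ gives $x(t)\ge t$ for $t<\Lambda$ in the same way.

Moreover $x(t)\ge\lambda$ for $|t|<\lambda$. Otherwise, since $x$ exceeds $\lambda$ somewhere on each flank, it would have an interior minimum below $\min g_3$. Thus $x>y$ at all $2\Lambda$ points with $|t|<\Lambda$. This is impossible for a member of $N(y;R)$. ∎

The three comparison functions belong to their neighbourhoods with the ordinary convention $\operatorname{sign}(0)=0$ as well.

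The next theorem shows that statement 5 does not extend to second derivatives. For equal spacing $h$, write $D^2x_k=(x_{k+2}-2x_{k+1}+x_k)/h^2$.

**Theorem 3** *For every $R$ there are equally spaced data for which no $x\in N(y;R)$ has the property that $D^2g$ reaches every local extreme of $D^2x$ for all $g\in N(y;1)$.*

*Proof.* Let $t_i=3i/n$, $g_1(t)=(t-2)_+$ and $g_2(t)=(t-1)_+(t-2)/2$. Put
$$y_i=g_1(t_i)+(-1)^i\big(|g_1(t_i)-g_2(t_i)|+1/n\big).$$
The residual signs of both functions alternate, so both lie in $N(y;1)$. The function $g_1$ is convex and $g_2-t^2/2$ is concave. A vector $x$ with the stated property therefore either has constant $D^2x$ or satisfies $0\le D^2x\le1$. In the first case we interpolate $x$ by a quadratic, and in the second by its polygon.

Suppose such vectors exist for infinitely many $n$. At $t=0,1,2,3$ both $g_1$ and $g_2$ take the values $0,0,0,1$. Every block of more than $2R$ indices contains a point with $x\ge y$ and one with $x\le y$. So the interpolant passes within $O(1/n)$ of $(0,0)$, $(1,0)$, $(2,0)$ and $(3,1)$. For large $n$ no quadratic does this.

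In the remaining case the slopes are uniformly bounded. A subsequence then converges uniformly to a function $F$ through the four points, with $F$ convex and $F-t^2/2$ concave. Convexity gives $F=0$ on $[0,2]$. Concavity then gives $F(3)\le\frac12$, a contradiction. ∎

### 2.4 Robustness

Theorem 2 of Kovac (2003) states that the robust taut string withstands outlier patches of length up to twice its radius. The same threshold holds here, with the radius $\Lambda$ and longer clean flanks.

Let $P$ be an interval of indices and put $b=\lfloor2\Lambda\rfloor+1$. Let $F$ consist of the $2b$ indices immediately before $P$ and the $2b$ indices immediately after it, which we assume to exist. Define
$$M=\max_{p\in F}|y_p|,\qquad K=\max_{p<q\text{ in }F}\frac{|y_q-y_p|}{t_q-t_p},\qquad L=t_{\max F}-t_{\min F}.$$

**Theorem 4** *Let $\tilde f$ be a second-order robust taut string approximation.*

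1. *If $|P|>2\Lambda$, then $\max_P\tilde f\ge\min_Py$.*
2. *If $|P|\le2\Lambda$, then $\max_P|\tilde f|\le M+KL$, whatever the observations outside $F$ are.*

*Proof.* In the first case the signs on $P$ cannot all equal 1, which gives the claim.

In the second case it suffices, by symmetry and passage to the limit, to show $x\le M+KL$ on $P$ for the fixed points $x$ with small $\eta$. By (7), every block of $b$ indices contains a point with $x\ge y$ and one with $x\le y$. We can therefore choose $p'<p$ in the left flank and $q<q'$ in the right flank, with $x\le y$ at $p,q$ and $x\ge y$ at $p',q'$.

Suppose that $x_m>M+KL$ for some $m\in P$. The mean slopes of $x$ on $[p',p]$, $[p,m]$, $[m,q]$ and $[q,q']$ are then $\le K$, $>K$, $<-K$ and $\ge-K$ respectively. By Lemma 1 there are linear pieces $[i,j]$ and $[i',j']$ within $[p',q']$, with $j\le i'$, of the following kind. The first corresponds to a local maximum of $Dx$ above $K$, and the second to a local minimum below $-K$.

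Let $k$ and $l$ be the indices in these pieces given by (9) and by its counterpart for minima. Then
$$\sigma([k+1,l])>2\Lambda\ge|P|,$$
so $\sigma_e>0$ for some $e\in F\cap[k+1,l]$.

Suppose that $e$ is in the left flank. Then $[i,\min(j,e)]\subset F$. By (9), $[i,k]$ contains an index with negative sign. The interval $[k+1,\min(j,e)]$ contains one with positive sign: this is $e$ if $e\le j$, and otherwise it exists by (9). At the first of these two indices $x\ge y$, and at the second $x\le y$. The slope on $[i,j]$ is therefore at most $K$, a contradiction.

If $e$ is in the right flank, the same argument with $[\max(i',e),l]$ and $[l+1,j']$ shows that the slope on $[i',j']$ is at least $-K$. This is again a contradiction. ∎

### 2.5 Modality and inflections

Under the model (1), the true function can serve as the comparison function. For a function on $[0,1]$, let $\operatorname{mod}$ denote the supremum of all $m$ for which it has a zigzag of $m+2$ points, and 0 if the function is constant.

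**Theorem 5** *Suppose the errors in (1) are independent with $\mathbb P(\varepsilon_i>0)=\mathbb P(\varepsilon_i<0)=\frac12$.*

1. *With probability at least $1-4e^{-\lambda^2/(2n)}-2e^{-\mu^2/(2n)}$, statements 4 and 5 of Theorem 1 and all of Corollary 1 hold with $g=(f(t_i))_i$.*
2. *Suppose further that $t_i=i/n$, that the errors have a fixed common distribution with unique median 0, and that $f\in C^1[0,1]$ has finite $\operatorname{mod}(f)$ and $\operatorname{mod}(f')$. Let $\min(\lambda,\mu)/\sqrt n\to\infty$ and $\Lambda/n\to0$. Then $\max_i|\tilde f_i-f(t_i)|\to0$ in probability, and with probability tending to one*
$$\operatorname{mod}(\tilde f)=\operatorname{mod}(f),\qquad\operatorname{mod}(D\tilde f)=\operatorname{mod}(f').$$

*Proof.* By Hoeffding's maximal inequality, a simple random walk of $n$ steps leaves $[-a,a]$ with probability at most $2e^{-a^2/(2n)}$. Apply this to the error signs, read forwards and backwards. With the stated probability $(f(t_i))_i\in N^*(y;\lambda)\cap N(y;\mu)$, which proves the first part.

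In the second part this event has probability tending to one. On it $\operatorname{mod}(\tilde f)\le\operatorname{mod}(f)$, and the mean value theorem gives $\operatorname{mod}(D\tilde f)\le\operatorname{mod}(f')$.

Fix a small $\gamma>0$ and divide $[0,1]$ into finitely many intervals of length at most $\gamma$. By the law of large numbers, with probability tending to one the signs of $\varepsilon_i+\gamma$ sum to more than $2\Lambda$ on each interval, and those of $\varepsilon_i-\gamma$ sum to less than $-2\Lambda$. By Lemma 2 each interval contains a point with $\tilde f\ge f-\gamma$ and one with $\tilde f\le f+\gamma$.

If $\tilde f$ is a straight line, these points in the first and last intervals bound its slope. Otherwise Corollary 1 bounds its slopes by $\max|f'|$. In both cases $\max_i|\tilde f_i-f(t_i)|\le C\gamma$, where $C$ depends only on $f$. This proves uniform convergence.

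A zigzag of $f$ at fixed points persists under uniform convergence. A zigzag of $f'$ gives a zigzag of the mean slopes of $f$ over fixed short disjoint intervals, and this also persists. The two reverse inequalities follow from Lemma 1. ∎

### 2.6 Computation

The fixed point argument does not provide an algorithm. However, it guarantees that a certain finite search succeeds.

We say that $z$ *matches* local extremes $J_1<\dots<J_m$ of $x$ if there are indices $p_1<\dots<p_m$ such that $z_{p_\nu}$ is at least the value on $J_\nu$ for maxima, and at most that value for minima. This is weaker than reaching only in that $p_\nu$ need not lie in $J_\nu$. It suffices for the proof of Corollary 1, and hence for the second part of Theorem 5.

**Theorem 6** *For integers $\lambda,\mu\ge0$, a number of arithmetic operations and comparisons polynomial in $n$ suffices to compute $\hat f\in N^*(y;\lambda+2\mu)$ such that:*

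1. *Every $g\in N^*(y;\lambda)$ matches the interior local extremes of $\hat f$, and $\operatorname{mod}(\hat f)\le\operatorname{mod}(g)$.*
2. *For every $g\in N(y;\mu)$, the vector $Dg$ matches all local extremes of $D\hat f$.*

*Proof.* We first define conditions that can be checked. A window $[i,j]$ *supports a maximum of height $a$* if the constant $a$ has a sign vector with $\sigma([i,j])>2\lambda$. It *supports a maximum of slope $a$* if some line of slope $a$ has a sign vector with
$$\sigma([i,k])<-2\mu,\qquad\sigma([k+1,j])>2\mu$$
for some $k\in[i,j-1]$. For minima the signs are reversed.

A window that supports a maximum also supports all smaller ones. To see this, lower the constant, or turn the line about a point between $t_k$ and $t_{k+1}$. Support can be decided in polynomial time. A line can be shifted until it first meets a data point without losing its sign vector, so only $n$ lines of a given slope need to be tried, with favourable signs at the ties.

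Call a vector $z$ *admissible* if:

- it has a sign vector whose cumulative sums are integers in $[-\Lambda,\Lambda]$ and end at 0;
- its interior extremes are supported, in order, by disjoint windows;
- all extremes of $Dz$ are supported, in order, by windows that overlap at most in their end points.

By Lemma 2, admissible vectors have both matching properties.

The fixed point $x$ from the proof of Theorem 1 is admissible for small $\eta$. The windows come from (8) and (9). For the sign vector, replace each cumulative sum $S$ of $\sigma$ by $\lfloor S+\frac12\rfloor$. This preserves increments equal to $\pm1$, keeps the others in $\{-1,0,1\}$, and gives the required bounds by (7). By Step 4, $\operatorname{mod}(x)\le\operatorname{mod}(g)$ for all $g\in N^*(y;\lambda)$.

We claim that there is an admissible $z$ with $\operatorname{mod}(z)\le\operatorname{mod}(x)$, each of whose pieces lies on a line through two data points. Let $Q$ be the set of vectors that share the integer sign vector of $x$. Its $i$th coordinate ranges over $(-\infty,y_i]$, $\{y_i\}$ or $[y_i,\infty)$. Let $z$ be the shortest polygon in $Q$ with $z_1=x_1$ and $z_n=x_n$.

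Raising $z$ slightly at a convex knot $i$ would shorten it, so $z_i=y_i\ge x_i$ there. Likewise $z_i=y_i\le x_i$ at concave knots. Every local maximum of $z$ contains a concave knot or an end index. The piece belonging to a local maximum of $Dz$ starts at a convex knot or at 1, and ends at a concave knot or at $n$. The corresponding statements hold for minima. Hence $x$ reaches all extremes of $z$, and $Dx$ reaches all extremes of $Dz$. By Lemma 1, $\operatorname{mod}(z)\le\operatorname{mod}(x)$, and $z$ inherits supporting windows from $x$.

All knots of $z$ are data points, so only the end pieces remain. Suppose that $z$ has a knot and that its first piece contains no other data point. Turn this piece about the knot towards the slope of the second piece, until it meets a data point or the knot disappears. Repeat as necessary, and do the same at the right edge.

These moves keep $z$ in $Q$. They moderate or remove a boundary extreme of $Dz$, and they preserve or remove interior extremes of $z$. So admissibility is kept and the modality does not grow. If a straight line is left, replace it by a vertex of the closed convex polygonal set of lines in $Q$. This set has a vertex because the $t_i$ are distinct, and a vertex is a line through two data points. It is admissible because it has no extremes to be supported. This proves the claim.

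Each $z_i$ now belongs to the set $V_i$ of values at $t_i$ of lines through two data points, and $|V_i|\le n^2$. It remains to find an admissible vector in $V_1\times\dots\times V_n$ of least modality. Read the vector from left to right, and record at position $i$:

- the last two values and the cumulative sum of the signs;
- the directions of the last strict changes of $z$ and of $Dz$, if any;
- the right ends of the last windows used for heights and for slopes.

There are polynomially many such states. A transition chooses $z_{i+1}$ and a compatible sign in $\{-1,0,1\}$ that keeps the sum in $[-\Lambda,\Lambda]$. If it completes an interior extreme of $z$ or an extreme of $Dz$, the value of that extreme is known from the state, and the transition must also choose the next supporting window. At position $n$ we check the total sum and the last extreme of $Dz$.

Give a transition cost one if it completes an interior extreme of $z$, and zero otherwise. A shortest path in this acyclic graph yields $\hat f$. ∎

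The degree of this polynomial is high. We do not know whether the approximation can be computed in nearly linear time, as the robust taut string can.
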